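# A short convergence proof for right preconditioned MINRES on symmetric singular systems

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $A$ be a real symmetric $n\times n$ matrix of rank $r$, and let $M$ be a symmetric positive definite preconditioner. Sugihara, Hayami, and Zheng proved that, in exact arithmetic, right preconditioned MINRES finds a minimizer of $\|\boldsymbol b-A\boldsymbol x\|_{M^{-1}}$ for every right-hand side and every initial vector, with no breakdown before it does so. It takes at most $r$ iterations if the system is consistent, and at most $\min(r+1,n)$ otherwise. We give a self-contained proof that consists of the orthonormality of the Lanczos vectors, a dimension count, and a one-line identity. One argument covers consistent and inconsistent systems, and it needs no decomposition of $A$, no eigenvalues, and no information on the rank of the tridiagonal matrix. We then recover two known complements: the bound $r$ for inconsistent systems when $r>0$, and the minimum-norm property for consistent systems with initial vector in the range of $M^{-1}A$.

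**KEYWORDS**

breakdown, Lanczos process, MINRES method, right preconditioning, symmetric singular systems, weighted least squares

## 1 | INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be symmetric, possibly singular and indefinite, and let $\boldsymbol b\in\mathbb R^n$. We study the equation

$$A\boldsymbol x=\boldsymbol b \tag{1}$$

through the weighted least squares problem

$$\min_{\boldsymbol x\in\mathbb R^n}\|\boldsymbol b-A\boldsymbol x\|_{M^{-1}}, \tag{2}$$

where $M$ is symmetric positive definite (SPD) and $\|\boldsymbol v\|_{M^{-1}}^2=\boldsymbol v^{\mathrm T}M^{-1}\boldsymbol v$. We write $R(A)$ for the range of $A$. The system (1) is consistent if $\boldsymbol b\in R(A)$, and then (1) and (2) have the same solutions. Arithmetic is exact throughout.

The minimum residual (MINRES) method is due to Paige and Saunders [1]. Sugihara, Hayami, and Zheng [2, Theorem 1] showed that its right preconditioned form solves (2) for every $\boldsymbol b$ and every initial vector, and they bounded the number of iterations by means of $\operatorname{rank}A$. Their proof, which follows Hayami and Sugihara [3], splits the algorithm into two components and tracks the ranks of the resulting blocks. See [4] for the corresponding proof for the generalized minimal residual (GMRES) method.

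For $M=I$, convergence to a least squares solution follows from the theorem of Brown and Walker [5] on GMRES. Choi, Paige, and Saunders [6] and Forsgren and Odland [7] gave direct proofs for symmetric matrices. These results carry over to (2) by a change of inner product. Each of the proofs treats the consistent and the inconsistent ending of the iteration separately.

In this paper, we show that the two endings need not be separated. When the Lanczos process stops, its tridiagonal matrix $T$ is square and symmetric. The small least squares problem solved by MINRES therefore has the normal equation $T\boldsymbol s=\boldsymbol 0$, where $\boldsymbol s$ is its residual. Multiplying this equation by the matrix of Lanczos vectors gives the normal equation of (2).

The identity behind this step appears, for $M=I$, in the work of Montoison, Orban, and Saunders [8, Equation (4.1c)], who use it for a different method, MINARES. Our contribution is to observe that it applies directly to the MINRES subproblem, and that together with a dimension count it proves all of [2, Theorem 1]. No earlier convergence theorem is used.

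## 2 | RIGHT PRECONDITIONED MINRES METHOD

Put

$$B=AM^{-1},\qquad \langle\boldsymbol u,\boldsymbol v\rangle=\boldsymbol u^{\mathrm T}M^{-1}\boldsymbol v .$$

Then $\langle B\boldsymbol u,\boldsymbol v\rangle=\boldsymbol u^{\mathrm T}M^{-1}AM^{-1}\boldsymbol v=\langle\boldsymbol u,B\boldsymbol v\rangle$. Because $A^{\mathrm T}=A$, the normal equation $A^{\mathrm T}M^{-1}(\boldsymbol b-A\boldsymbol x)=\boldsymbol 0$ of (2) says that

$$\boldsymbol x\text{ solves (2)}\iff B(\boldsymbol b-A\boldsymbol x)=\boldsymbol 0. \tag{3}$$

The following is Algorithm 2 of [2] in this notation, with the trivial case $\boldsymbol r_0=\boldsymbol 0$ made explicit.

---

**Algorithm 1** Right preconditioned MINRES

1. Choose $\boldsymbol x_0$. Set $\boldsymbol v_0=\boldsymbol 0$, $\boldsymbol w_1=\boldsymbol r_0=\boldsymbol b-A\boldsymbol x_0$, and $\gamma_1=\|\boldsymbol r_0\|_{M^{-1}}$.
2. If $\gamma_1=0$, set $k=0$ and return $\boldsymbol x_0$.
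3. For $j=1,2,\dots$, repeat lines 4 to 7.
4. $\quad\boldsymbol v_j=\boldsymbol w_j/\gamma_j$, $\ \delta_j=\langle\boldsymbol v_j,B\boldsymbol v_j\rangle$.
5. $\quad\boldsymbol w_{j+1}=B\boldsymbol v_j-\delta_j\boldsymbol v_j-\gamma_j\boldsymbol v_{j-1}$, $\ \gamma_{j+1}=\|\boldsymbol w_{j+1}\|_{M^{-1}}$.
6. $\quad\boldsymbol x_j=\boldsymbol x_0+M^{-1}V_j\boldsymbol y_j$, $\ \boldsymbol r_j=\boldsymbol b-A\boldsymbol x_j$, where $\boldsymbol y_j$ is any minimizer of $\|\gamma_1\boldsymbol e_1-\bar T_j\boldsymbol y\|_2$.
7. $\quad$If $\gamma_{j+1}=0$ or $B\boldsymbol r_j=\boldsymbol 0$, set $k=j$ and return $\boldsymbol x_k$.

---

Here, $V_j=[\boldsymbol v_1,\dots,\boldsymbol v_j]$, $\boldsymbol e_i$ is the $i$th coordinate vector, and

$$T_j=\begin{bmatrix}\delta_1&\gamma_2&&\\ \gamma_2&\delta_2&\ddots&\\ &\ddots&\ddots&\gamma_j\\ &&\gamma_j&\delta_j\end{bmatrix},\qquad \bar T_j=\begin{bmatrix}T_j\\ \gamma_{j+1}\boldsymbol e_j^{\mathrm T}\end{bmatrix}.$$

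In matrix form, lines 4 and 5 read

$$BV_j=V_jT_j+\boldsymbol w_{j+1}\boldsymbol e_j^{\mathrm T}. \tag{4}$$

As in [2], a breakdown is the event $\gamma_{j+1}=0$. To determine a solution *without breakdown* means that this event cannot occur at step $j$ unless $\boldsymbol x_j$ is a solution. This is the property established in Points 1 and 2 of the proof in [2]. The event itself cannot be excluded, as the example $A=M=I$ shows.

We need one standard property of the Lanczos process [9], which we prove for completeness.

**Lemma 1.** *At every step $j$, the vectors $\boldsymbol v_1,\dots,\boldsymbol v_j$ are orthonormal with respect to $\langle\cdot,\cdot\rangle$, and $\boldsymbol w_{j+1}$ is orthogonal to them.*

*Proof.* By induction and line 4, $\boldsymbol v_1,\dots,\boldsymbol v_j$ are orthonormal. For $i<j$, we have

$$\langle\boldsymbol v_i,B\boldsymbol v_j\rangle=\langle B\boldsymbol v_i,\boldsymbol v_j\rangle=\langle\gamma_i\boldsymbol v_{i-1}+\delta_i\boldsymbol v_i+\gamma_{i+1}\boldsymbol v_{i+1},\boldsymbol v_j\rangle ,$$

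which is $\gamma_j$ for $i=j-1$ and $0$ for $i<j-1$. Also, $\langle\boldsymbol v_j,B\boldsymbol v_j\rangle=\delta_j$. Thus, line 5 subtracts from $B\boldsymbol v_j$ exactly its components along $\boldsymbol v_1,\dots,\boldsymbol v_j$. □

### 2.1 | Convergence analysis

The next statement is Theorem 1 of [2].

**Theorem 1.** *Let $A$ be symmetric of rank $r$, and let $M$ be SPD. For all $\boldsymbol b,\boldsymbol x_0\in\mathbb R^n$, Algorithm 1 determines a solution $\boldsymbol x_k$ of (2) without breakdown. The number of iterations satisfies $k\le r$ if $\boldsymbol b\in R(A)$, and $k\le\min(r+1,n)$ if $\boldsymbol b\notin R(A)$.*

*Proof.* By lines 1 and 5, the vectors $\boldsymbol v_j$ lie in the range of the augmented matrix $[A,\boldsymbol b]$, and by Lemma 1 they are orthonormal. Hence, the algorithm stops at some $k\le\operatorname{rank}[A,\boldsymbol b]$. This rank is $r$ if $\boldsymbol b\in R(A)$, and $r+1\le n$ otherwise.

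By (3), it remains to show that $B\boldsymbol r_k=\boldsymbol 0$ when the stop is caused by $\gamma_{k+1}=0$ with $k\ge1$. Then (4) gives $BV_k=V_kT_k$, and the last row of $\bar T_k$ is zero. Put $\boldsymbol s=\gamma_1\boldsymbol e_1-T_k\boldsymbol y_k$, so that $\boldsymbol r_k=\boldsymbol r_0-BV_k\boldsymbol y_k=V_k\boldsymbol s$. The normal equation for $\boldsymbol y_k$ is $T_k^{\mathrm T}\boldsymbol s=\boldsymbol 0$, and $T_k$ is symmetric. Therefore,

$$B\boldsymbol r_k=BV_k\boldsymbol s=V_kT_k\boldsymbol s=V_kT_k^{\mathrm T}\boldsymbol s=\boldsymbol 0. \tag{5}$$

□

This completes the proof of the main theorem.

The method is also defined in [2, Algorithm 1] by minimization of the residual over $M\boldsymbol x\in M\boldsymbol x_0+K_j$, where $K_j=\operatorname{span}(\boldsymbol r_0,B\boldsymbol r_0,\dots,B^{j-1}\boldsymbol r_0)$. Theorem 1 covers that formulation as well, because it has the same iterates. Indeed, the columns of $V_j$ are $j$ independent vectors of $K_j$, so they span it, and (4) with Lemma 1 gives $\|\boldsymbol r_0-BV_j\boldsymbol y\|_{M^{-1}}=\|\gamma_1\boldsymbol e_1-\bar T_j\boldsymbol y\|_2$.

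### 2.2 | Two complements

Brown and Walker [5] also count a rank deficient subproblem as a breakdown. Because Theorem 1 holds for every choice of the minimizer $\boldsymbol y_k$, it excludes this kind of breakdown too, and it improves its own bound for inconsistent systems. For $M=I$, the underlying facts are known [5, 6].

**Theorem 2.** *Let $A$ be symmetric of rank $r$, and let $M$ be SPD. Suppose that $\boldsymbol x_0$ does not solve (2). Then the following hold for Algorithm 1.*

*(Point 1) $\bar T_j$ has full column rank for $1\le j\le k$, so every $\boldsymbol y_j$ is unique.*

*(Point 2) If $\boldsymbol b\notin R(A)$, then $\gamma_{k+1}\ne0$ and $k\le r$.*

*Proof.* If $\gamma_{j+1}\neq0$, the last $j$ rows of $\bar T_j$ form a triangular matrix with nonzero diagonal entries $\gamma_2,\dots,\gamma_{j+1}$. Thus, for (Point 1), it suffices to show that $T_k$ is nonsingular when $\gamma_{k+1}=0$.

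If $k=1$, this follows from $\delta_1\boldsymbol r_0=B\boldsymbol r_0\neq\boldsymbol 0$. If $k>1$, the first $k-1$ columns of $T_k$ form $\bar T_{k-1}$ and are independent. Were $T_k$ singular, they would span $R(T_k)$. Then $\boldsymbol y_{k-1}$ with a zero appended would be an admissible choice of $\boldsymbol y_k$, giving $\boldsymbol x_k=\boldsymbol x_{k-1}$. By (5), $B\boldsymbol r_{k-1}=\boldsymbol 0$, so the algorithm would have stopped at step $k-1$. This contradiction proves (Point 1).

It also shows that $\gamma_{k+1}=0$ implies $\boldsymbol s=\boldsymbol 0$, hence $\boldsymbol r_k=\boldsymbol 0$ and $\boldsymbol b\in R(A)$. So if $\boldsymbol b\notin R(A)$, then $\boldsymbol v_1,\dots,\boldsymbol v_k,\boldsymbol w_{k+1}$ are $k+1$ nonzero orthogonal vectors in $R([A,\boldsymbol b])$, which has dimension $r+1$. This proves (Point 2). □

If $\boldsymbol x_0$ does solve (2), then $B\boldsymbol r_0=\boldsymbol 0$ and the algorithm stops with $k\le1$. Hence, $k\le r$ for all $\boldsymbol b$ and $\boldsymbol x_0$ whenever $r>0$.

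Next, we recover the description of the solution in the consistent case from [2, Theorem 2]. The argument is the usual one; see [6, Theorem 3.1].

**Theorem 3.** *Let $A$ be symmetric, let $M$ be SPD, and let $\boldsymbol b\in R(A)$. Then $\boldsymbol x_k$ minimizes $\|\boldsymbol x-\boldsymbol x_0\|_M$ among the solutions of (1). If also $\boldsymbol x_0\in R(M^{-1}A)$, then it minimizes $\|\boldsymbol x\|_M$ among them.*

*Proof.* By Theorem 1, the solutions of (1) are the vectors $\boldsymbol x_k+\boldsymbol h$ with $A\boldsymbol h=\boldsymbol 0$. Every such $\boldsymbol h$ satisfies $\boldsymbol h^{\mathrm T}A=\boldsymbol 0^{\mathrm T}$. All $\boldsymbol v_j$ lie in $R([A,\boldsymbol b])=R(A)$, so $M(\boldsymbol x_k-\boldsymbol x_0)\in R(A)$ and $\boldsymbol h^{\mathrm T}M(\boldsymbol x_k-\boldsymbol x_0)=0$. Hence,

$$\|\boldsymbol x_k+\boldsymbol h-\boldsymbol x_0\|_M^2=\|\boldsymbol x_k-\boldsymbol x_0\|_M^2+\|\boldsymbol h\|_M^2 .$$

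If $M\boldsymbol x_0\in R(A)$, then $\boldsymbol h^{\mathrm T}M\boldsymbol x_k=0$, and in the same way $\|\boldsymbol x_k+\boldsymbol h\|_M^2=\|\boldsymbol x_k\|_M^2+\|\boldsymbol h\|_M^2$. □

For inconsistent systems, MINRES need not return the least squares solution of minimum norm [6, Example 3.1].

## 3 | COMPARISON WITH EARLIER PROOFS

The earlier proofs all rest on the Lanczos or Arnoldi process, as ours does. Table 1 lists what each needs in addition. The proof of Theorem 1 replaces these ingredients by the single line (5).

**TABLE 1** Additional ingredients used to show that the iteration ends at a least squares solution

| Proof | Ingredients |
|---|---|
| Sugihara, Hayami, and Zheng [2]; see also [4] | Decomposition of the algorithm, the theorem on nonsingular GMRES, rank computations for blocks of $V_j$, and a similarity transformation of $T_j$ |
| Brown and Walker [5] | Classification of breakdowns, with a separate argument for a rank deficient subproblem |
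| Choi, Paige, and Saunders [6, Theorems 3.1, 3.2 and Lemma 3.3] | The criterion that the final tridiagonal matrix is nonsingular exactly for consistent systems, its QR factorization, and a formula for $A\boldsymbol r_j$ in terms of the factors |
| Forsgren and Odland [7, Theorems 3.1 and 4.1] | Recurrences for Lanczos triples, two cases for the last triple, and the optimality conditions of a quadratic program |

There is also a familiar polynomial argument, in the spirit of Ipsen and Meyer [10]. The product $p(t)=\prod(1-t/\lambda)$ over the distinct nonzero eigenvalues of $B$ satisfies $Bp(B)=0$, so a Krylov subspace of order $\deg p$ contains a correction that solves (2). This bounds the iteration count by the number of those eigenvalues. To obtain Theorem 1 from it, one needs the diagonalizability of $B$, the identification of Algorithm 1 with minimization over Krylov subspaces, and the fact that these subspaces stop growing at a breakdown. The proof of Theorem 1 above uses none of the three.

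The closest earlier calculation is that of [8]. There, the last MINARES iterate is defined through the equation $T_k^2\boldsymbol y=\gamma_1T_k\boldsymbol e_1$, whose solvability is a separate theorem [8, Theorem 4.3]. Du, Fan, and Wang [11] show that MINARES and MINRES terminate with the same solution, building on the known convergence of the latter. In (5), that equation arises simply as the normal equation which the MINRES coefficient vector already satisfies.

## 4 | CONCLUDING REMARK

For symmetric $A$ and SPD $M$, in exact arithmetic, the convergence theorem of [2] reduces to two observations. The Lanczos vectors lie in the range of $[A,\boldsymbol b]$, which bounds the number of iterations. At a breakdown, the normal equation of the tridiagonal problem implies that of the weighted least squares problem. Neither observation depends on whether the system is consistent.
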